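# Randomly shifted and rescaled histograms on data-driven partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A histogram whose cells are chosen from the sample is usually analyzed by restricting the complexity of the possible partitions, or by splitting the sample. It is shown that neither is needed if the chosen partition undergoes one random shift and one random change of scale before the observations are counted. Let $\sigma\le1$ be the scale of the shift and $\tau\le\sigma$ the relative size of the rescaling. For every distribution on a fixed cube of $\mathbb R^d$, the total squared error of the cell frequencies, averaged over the motion, is $O(\log(2+1/\tau)/n)$ in mean, simultaneously for all Borel partitions with cells of diameter at most $\sigma$. The resulting $L^1$ bound is sharp when the number of cells is of order $\sigma^{-d}$. With shifts alone, the estimate can be inconsistent however many histograms are averaged. For fixed $\sigma,\tau>0$ and compactly supported Hölder densities, under conditions on the diameter and number of cells only, the averaged histogram has asymptotically the risk it would have if its partition had been fixed in advance. The closed connected linear groups that can replace the rescaling are also characterized.

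*Keywords:* Histogram; Density estimation; Data-driven partitions; Average shifted histograms; Overfitting; Empirical processes

## 1. Introduction

Bourel, Fraiman and Ghattas (2014) introduced the *Random Average Shifted Histogram* (*RASH*), an average of histograms built over randomly shifted copies of one partition. Their theory treats a regular grid on the line. In their experiments they also shift partitions fitted to the sample by CART or by greedy likelihood maximization, often with good results. They leave open the theory for several dimensions and for adaptive breakpoints.

The adaptive case is difficult because the same observations choose the cells and are then counted in them. An unrestricted algorithm can wrap its cells around the data. It is natural to hope that a random shift undoes this overfitting, but it is not obvious: a shift consists of only $d$ random numbers, is common to all observations, and has a distribution that the algorithm may know.

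We show that a shift alone does not suffice, and that one more random number does. If the partition is also randomly rescaled, even by an extremely small amount, the cell frequencies obey a bound that is uniform over *all* Borel partitions with cells no wider than the scale of the shift. The consequences are as follows.

- Consistency holds for every density and every partitioning algorithm, under conditions on the diameter and the number of cells only. No Vapnik–Chervonenkis (VC) condition appears.
- With shifts alone, the worst-case price of adaptivity is the logarithm of the perimeter of the cells. It is unbounded if the perimeter is unrestricted.
- For a fixed distribution of the motion and compactly supported Hölder densities, the price disappears to first order, in the range of cell sizes specified in Section 4.5. Cross-validation can then be run over cells of arbitrary shape.

Section 2 fixes the notation and recalls earlier work. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 determines which other groups of motions have the same effect. The proofs are collected in the Appendix.

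## 2. Some histogram estimators

### 2.1. Histogram

We write $|x|$ for the maximum norm of a vector and $|A|$ for the Lebesgue measure of a set. A *partition* $\pi$ is a countable partition of $\mathbb R^d$ into Borel sets of positive measure. We denote by $\operatorname{diam}(\pi)$ the supremum of the diameters of its cells, and by $L(\pi)$ the largest number of cells that meet a cube of side one. For an i.i.d. sample $X_1,\dots,X_n$ with density $f$, the histogram is

$$\widehat f_\pi(x)=\sum_{A\in\pi}\frac{\mathbb 1_A(x)}{n|A|}\sum_{i=1}^n\mathbb 1_A(X_i).$$

To cover regression as well, we consider i.i.d. pairs $(X_i,Y_i)$ and the signed measure

$$\nu_n(A)=\frac1n\sum_{i=1}^nY_i\mathbb 1_A(X_i)-\mathbb E\big(Y\mathbb 1_A(X)\big).$$

Density estimation corresponds to $Y=1$. For a partition fixed in advance,

$$\mathbb E\sum_{A\in\pi}\nu_n(A)^2\le \frac{\mathbb EY^2}{n}.\tag{1}$$

### 2.2. Data-driven partitions

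A *rule* is a measurable way of choosing a partition from the sample. The general consistency theorems of Lugosi and Nobel (1996) and Nobel (1996) assume shrinking cells, $o(n)$ cells, and a subexponential growth function for the family of partitions that the rule can produce. Finer results also work with restricted families of cells; see Klemelä (2009), Wager and Walther (2015) and Bettinger et al. (2026).

The other standard approach, called *honesty*, chooses the cells and fills them with different observations (Wager and Athey, 2018; Bladt and Lemvig, 2026). Neither approach covers arbitrary Borel cells chosen and filled with the same sample.

### 2.3. Averages of histograms

Averaging over shifts reduces the bias of a regular histogram (Scott, 1985). Arlot and Genuer (2014) and Mourtada et al. (2020) prove this effect for purely random forests. The closest estimator to ours is that of Hang (2019), who averages over randomly shifted, stretched and rotated grids. These theories concern partitions independent of the sample; Hang studies an adaptive version empirically.

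Several ideas in our proofs come from other fields. Fourier analysis of a discrepancy averaged over translations and dilations is classical (Beck, 1987; Chen and Travaglini, 2009), although there the test set is fixed. That two parameters should suffice is suggested by the pairwise independence of affine hashing (Carter and Wegman, 1979). The logarithm for pure shifts is analogous to that of Alon and Roichman (1994), and the counterexamples use a Diophantine device familiar from ergodic theory (cf. del Junco and Rosenblatt, 1979). The use of Fourier mixtures of ridge functions follows Barron (1993).

## 3. The shifted and rescaled histogram algorithm

Let $0<\sigma\le1$ and $0\le\tau\le\sigma$. A *motion* is a pair $g=(s,u)$ of independent variables, with $s$ uniform on $[1,1+\tau]$ and $u\sim N(0,\sigma^2I)$. It acts on cells and partitions by

$$A^g=\{x:\ sx-u\in A\},\qquad \pi^g=\{A^g:\ A\in\pi\}.$$

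A motion preserves the shape and orientation of the cells and does not increase their diameters. The algorithm is given in Fig. 1. For $\tau=0$ it is *RASH* applied to a data-driven partition.

> 1. Choose a partition $\pi$ by any rule, using the whole sample.
> 2. For $m=1$ to $M$:
>    - (a) Draw a motion $g_m$, independently of the sample and of the other motions.
>    - (b) Build the histogram $\widehat f_{\pi^{g_m}}$ from the same sample.
> 3. Output: $\widehat f_M=\frac1M\sum_{m=1}^M\widehat f_{\pi^{g_m}}$.

**Fig. 1.** Averaging histograms over random motions of a data-driven partition.

We write $\mathbb E_g$ for expectation over the motions with the sample held fixed. Expectations of suprema are outer expectations where necessary.

To treat the case $\tau=0$ we need a measure of roughness. Set

$$\operatorname{Per}(A)=\sup_{v\ne0}\frac{|A\triangle(A+v)|}{|v|},\qquad \rho_\sigma(\pi)=\sup_Q\ \sigma^{1-d}\sum_{A\in\pi:\,A\cap Q\neq\emptyset}\operatorname{Per}(A),$$

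where $Q$ ranges over cubes of side $\sigma$. Up to a factor depending on $d$, $\operatorname{Per}(A)$ is the usual perimeter. It may be infinite.

## 4. Asymptotic results

Throughout, $B=[-b,b]^d$ with $b\ge1$. For $\rho\in[1,\infty]$ we put

$$\lambda=\log\big(2+\min(\rho,1/\tau)\big).$$

The choice $\rho=\infty$ leaves the shape of the cells unrestricted.

### 4.1. A uniform bound

The main result extends (1) to all partitions at once.

**Theorem 1** (*Uniform bound*). *Assume that $\mathbb EY^2<\infty$ and that $Y=0$ whenever $X\notin B$. Then*

$$\mathbb E\,\sup_\pi\ \mathbb E_g\sum_{A\in\pi}\nu_n(A^g)^2\le C\lambda\,\frac{\mathbb EY^2}{n},\tag{2}$$

*where the supremum is over all partitions with $\operatorname{diam}(\pi)\le\sigma$ and $\rho_\sigma(\pi)\le\rho$, and $C$ depends only on $d$ and $b$.*

The variable $X$ need not have a density. At most $CL(\pi)$ moved cells meet $B$. So if we also require $L(\pi)\le L$, the Cauchy–Schwarz inequality gives

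$$\mathbb E\,\sup_\pi\ \mathbb E_g\sum_{A\in\pi}|\nu_n(A^g)|\le C\sqrt{\frac{L\lambda\,\mathbb EY^2}{n}}.\tag{3}$$

**Remark 1.**

- For arbitrary cells, a fixed $\tau>0$ costs a constant factor in (2), and $\tau=n^{-10}$ costs a factor $\log n$.
- If $\tau=0$ and the cells are convex, then $\rho_\sigma(\pi)\le CL(\pi)$, and the cost is at most $C\log(2+L)$.
- If $\tau=0$ and the cells are arbitrary unions of pixels of side $\eta\le\sigma$, then $\rho_\sigma(\pi)\le C\sigma/\eta$. The cost is logarithmic in the resolution, even when the pixels separate all the observations.

### 4.2. Consistency

Here the parameters $\sigma_n,\tau_n,\rho_n$, and hence $\lambda_n$, may depend on $n$.

**Theorem 2** (*Consistency*). *Let $\pi_n$ be produced by any rule such that $\operatorname{diam}(\pi_n)\le h_n\le\sigma_n$, $L(\pi_n)\le L_n$ and $\rho_{\sigma_n}(\pi_n)\le\rho_n$. Assume that*

$$h_n\to0,\qquad \frac{L_n\lambda_n}{n}\to0 .$$

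*Then, for any sequence $M_n\ge1$:*

(i) *$\mathbb E\|\widehat f_{M_n}-f\|_1\to0$ for every density $f$ on $\mathbb R^d$.*

(ii) *Let $(X,Y)$ have any distribution with $Y$ bounded, and let $r(x)=\mathbb E(Y\mid X=x)$. Let $\widehat r$ average, over the $M_n$ moved partitions, the mean response in each cell, taken as zero in empty cells. Then $\mathbb E|\widehat r(X)-r(X)|\to0$ for an independent test point $X$.*

For fixed $\sigma$ and $\tau>0$ the conditions reduce to $h_n\to0$ and $L_n/n\to0$, the usual ones for a deterministic partition. The diameter bound can always be enforced by cutting the cells along a grid, provided the new cells are counted in $L_n$.

### 4.3. Rates of convergence

For $0<\alpha\le1$, we call $f$ *$\alpha$-smooth* if $|f(y+z)-f(y)|\le C_f|z|^\alpha$ for all $y,z\in\mathbb R^d$. For $1<\alpha\le2$, we require instead that $f$ be $C^1$ and $|f(y+z)-f(y)-\nabla f(y)\cdot z|\le C_f|z|^\alpha$.

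**Theorem 3** (*Rates of convergence*). *Let $f$ be $\alpha$-smooth and supported in $B$. For any rule with $\operatorname{diam}(\pi)\le h\le\sigma$, $L(\pi)\le L$ and $\rho_\sigma(\pi)\le\rho$,*

$$\mathbb E\|\widehat f_M-f\|_1\le C\left(h^\alpha+\frac{h^2}{\sigma}+\frac{h^{\min(\alpha,1)}}{\sqrt M}+\sqrt{\frac{L\lambda}{n}}\right),$$

*where $C$ depends only on $d,b,\alpha$ and $C_f$.*

Fix $\sigma$ and $\tau>0$, and take $h\asymp n^{-1/(2\alpha+d)}$, $L=O(h^{-d})$ and $M\ge h^{2-2\alpha}$. Then every such rule attains the minimax rate $n^{-\alpha/(2\alpha+d)}$, with no logarithmic factor.

### 4.4. Lower bounds

The next result shows that the rescaling is needed and that $\lambda$ is the right factor.

**Theorem 4** (*Lower bounds*).

(i) *Let $0<h_n\le1$, and let $m_n$ be positive integers tending to infinity arbitrarily slowly. There is a rule with $\operatorname{diam}(\pi_n)\le h_n$ and $L(\pi_n)\le m_n(3/h_n)^d$ such that, for $\tau=0$ and every density $f$,*

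$$\|\widehat f_M-f\|_1\to2$$

*uniformly over the sample, the number $M$ and the values of the shifts.*

(ii) *Let $f$ be uniform on $[0,1]^d$. There are positive constants $c,\sigma_0,\rho_0$, depending only on $d$, with the following property. For all $n$, $0\le\tau\le\sigma\le\sigma_0$ and $\rho\ge\rho_0$, some rule with $\operatorname{diam}(\pi)\le\sigma$, $L(\pi)\le2(3/\sigma)^d$ and $\rho_\sigma(\pi)\le\rho$ satisfies*

$$\mathbb E\|\widehat f_1-f\|_1\ \ge\ \mathbb E\,\mathbb E_g\sum_{A\in\pi}|\nu_n(A^g)|\ \ge\ c\min\left(1,\sqrt{\frac{\lambda}{n\sigma^d}}\right).$$

The limit in (i) is the largest possible distance between two densities. By (ii), when $L\asymp\sigma^{-d}$ the bound (3) is sharp until it becomes trivial, and the condition $L_n\lambda_n/n\to0$ in Theorem 2 cannot be weakened.

**Remark 2.** Take the rule in (i) with $h_n\to0$ and $m_nh_n^{-d}=o(\sqrt n)$, and fix $\sigma$. With $\tau=0$ it fails for every density. With $\tau_n=e^{-\sqrt n}$ it is consistent for every density, by Theorem 2.

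### 4.5. Exact asymptotic risk

When the cells are small compared with the shift, even the constant factor disappears. Define

$$R_M(\pi)=\mathbb E_g\|\widehat f_M-f\|_2^2,\qquad \overline R_M(\pi)=\mathbb E\,R_M(\pi)\quad\text{with $\pi$ held fixed}.$$

For a data-driven $\widehat\pi$, the quantity $R_M(\widehat\pi)$ is the actual error, averaged over the motions. The quantity $\overline R_M(\widehat\pi)$ is the mean integrated squared error that would be obtained by filling the cells with $n$ new observations.

Fix $\sigma$, $\tau$ and $\kappa\ge3^d$. If $\tau>0$, let $\mathcal P_h$ be the family of all partitions with $\operatorname{diam}(\pi)\le h$ and $L(\pi)\le\kappa h^{-d}$. If $\tau=0$, require in addition that the cells be products of intervals, as they are for CART.

**Theorem 5** (*Exact risk*). *Let $f$ be $\alpha$-smooth and supported in $B$, with $0<\alpha\le2$. If $h\le\sigma$ and $nh^d\ge1$, then*

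$$\mathbb E\sup_{\pi\in\mathcal P_h,\ M\ge1}\big|R_M(\pi)-\overline R_M(\pi)\big|\le C\epsilon_n,\qquad \epsilon_n=h^{d/2}\Big(h^{2\alpha}+\frac1{nh^d}\Big),$$

*where $C$ depends on $d,b,\alpha,C_f,\kappa,\sigma$ and $\tau$. If moreover $h=O(n^{-1/(2\alpha+d)})$, then*

$$\mathbb E\sup_{\pi\in\mathcal P_h,\ M\ge1}\left|\frac{R_M(\pi)}{\overline R_M(\pi)}-1\right|=O(h^{d/2}).$$

One can therefore optimize over the whole family $\mathcal P_h$. For $n\ge2$ put

$$K_\pi(x,x')=\mathbb E_g\sum_{A\in\pi}\frac{\mathbb 1_{A^g}(x)\mathbb 1_{A^g}(x')}{|A^g|},\qquad CV_M(\pi)=\mathbb E_g\|\widehat f_M\|_2^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_\pi(X_i,X_j).$$

**Corollary 1** (*Cross-validation*). *Under the assumptions of the first part of Theorem 5, if $\widehat\pi$ minimizes $CV_M$ over $\mathcal P_h$ to within $1/n$, then*

$$\mathbb E\,R_M(\widehat\pi)\le\inf_{\pi\in\mathcal P_h}\overline R_M(\pi)+C\epsilon_n .$$

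## 5. Other random motions

Let $H$ be a closed connected subgroup of $GL_d(\mathbb R)$. Let $S$ be a random element of $H$ with a smooth, compactly supported density with respect to Haar measure, independent of $u\sim N(0,\sigma^2I)$. In this section $A^g=\{x:\ Sx-u\in A\}$. Consider the condition

$$\text{there exist }\xi,z\in\mathbb R^d\text{ such that }\ \xi\cdot az=1\ \text{ for all }a\in H.\tag{4}$$

**Theorem 6** (*Characterization of the groups*).

(i) *If (4) fails, then for every $(X,Y)$ as in Theorem 1,*

$$\mathbb E\sup_\pi\mathbb E_g\sum_{A\in\pi}\nu_n(A^g)^2\le C\,\frac{\mathbb EY^2}{n}.$$

*The supremum is over all partitions, and $C$ depends only on $d,b,\sigma$ and the law of $S$.*

(ii) *If (4) holds, there is a nonatomic distribution of $X$ on $B$ for which, with $Y=1$, this supremum is almost surely at least $1/2$ for every $n$.*

**Remark 3.** Case (i) includes scalar dilations, independent stretches of the coordinates, and the full rotation group when $d\ge2$. Case (ii) includes the trivial group, which is the case of *RASH*, the triangular shears, and rotations about a fixed axis of $\mathbb R^3$.

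## 6. Conclusion

A regular histogram has two parameters, an origin and a width. We have shown that randomizing both controls the overfitting of any data-driven partition with sufficiently few and small cells, whereas randomizing only the origin does not. In particular, this gives a theory for the adaptive, multivariate versions of *RASH* whenever their cells are no wider than the scale of the shift.

The protection has a cost, since the motion discards information about the location of cells at scales finer than $\sigma$. Our bounds are in mean over the motion, and the dimension is fixed. The exact dependence on $\tau$ when $L$ is much larger than $\sigma^{-d}$ remains open.

## Appendix

Constants $c,C$ may change from line to line. We write $\gamma$ for the density of $u$, $\mathcal F$ for the Fourier transform, and $P,P_n$ for the law and the empirical law of $Z_i=(X_i,Y_i)$. The $\varepsilon_i$ are independent random signs.

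A class $\mathcal G$ of functions bounded by one has *complexity* $v\ge1$ if, for every probability measure $\mu$ and $0<\epsilon\le1$, it can be covered by $(2/\epsilon)^v$ balls of radius $\epsilon$ in $L^2(\mu)$. Up to a constant factor, complexity is preserved by:

- unions and products of two classes;
- composition with a fixed map, or multiplication by a fixed function bounded by one;
- integration of an argument against a probability measure, by Jensen's inequality.

For a kernel $k$, put $k^\circ(z,z')=k(z,z')-Pk(z,\cdot)-Pk(\cdot,z')+(P\otimes P)k$, so that

$$\iint k\,d(P_n-P)\,d(P_n-P)=\frac1{n^2}\sum_{i,j}k^\circ(Z_i,Z_j).\tag{5}$$

We use two standard maximal inequalities. If $\mathcal G$ has complexity $v$ and $F$ is a fixed function, symmetric in (7), then

$$\mathbb E\sup_{a\in\mathcal G}|(P_n-P)(Fa)|\le C\sqrt{v/n}\ \|F\|_{L^2(P)},\tag{6}$$

$$\mathbb E\sup_{a\in\mathcal G}\Big|\sum_{i\ne j}(Fa)^\circ(Z_i,Z_j)\Big|\le Cvn\,\|F\|_{L^2(P\otimes P)}.\tag{7}$$

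For (6), see van der Vaart and Wellner (1996, Theorem 2.14.1). For (7), see Nolan and Pollard (1987, Theorem 6) or de la Peña and Giné (1999, Chapter 5).

**Lemma 1.** *Let $\Lambda\ge2$ and $p>0$. Let $\Psi:\mathbb R^k\to[-1,1]$ be $\Lambda$-Lipschitz, with $|\Psi(t)|\le(\Lambda/|t|)^p$. Then the functions $z\mapsto\Psi(\Theta z)$, where $\Theta$ ranges over all $k\times m$ matrices, form a class of complexity $C(k,m,p)\log\Lambda$.*

**Proof.** Let $t_0=\Lambda(4/\epsilon)^{1/p}$. Truncating each coordinate of $\Theta z$ to $[-t_0,t_0]$ changes $\Psi(\Theta z)$ by at most $\epsilon/2$. Truncated linear forms are a VC-subgraph class. Hence they can be covered in any $L^2(\mu)$, at radius $\epsilon/(2k\Lambda)$, by $(Ct_0\Lambda/\epsilon)^C$ balls (van der Vaart and Wellner, 1996, Section 2.6). Combining the $k$ coordinates gives an $\epsilon$-cover of size $(C\Lambda/\epsilon)^C\le(2/\epsilon)^{C'\log\Lambda}$. □

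Tile $\mathbb R^d$ by half-open cubes $Q$ of side $\sigma$. Let $q$ be the center of $Q$, and $Q^*$ the concentric closed cube of side $3\sigma$. Let $\nu_Q$ be the restriction of $\nu_n$ to $Q^*$, and put

$$p_Q=\mathbb E\big(Y^2\mathbb 1_{Q^*}(X)\big),\qquad I_Q(\xi)=\mathbb E_s|\mathcal F\nu_Q(s\xi)|^2 .$$

Note that $\sum_Qp_Q\le4^d\,\mathbb EY^2$.

**Lemma 2.** *With $C$ depending only on $d$,*

$$\mathbb E\sup_\xi I_Q(\xi)\le C\log(2+1/\tau)\frac{p_Q}n,\qquad \mathbb E\sup_\xi\frac{I_Q(\xi)}{\log(2+\sigma|\xi|)}\le C\frac{p_Q}n .$$

**Proof.** For the first bound we may assume $\tau>0$. The quantity $I_Q(\xi)$ equals (5) for $k=Fa_\xi$, where

$$F=yy'\mathbb 1_{Q^*}(x)\mathbb 1_{Q^*}(x'),\qquad a_\xi=\psi(\xi\cdot(x-x')),\qquad\psi(t)=\mathbb E\cos(st).$$

The function $\psi$ is 2-Lipschitz and $|\psi(t)|\le2/(\tau|t|)$, so Lemma 1 applies with $\Lambda=2/\tau$. Since $\|F\|_{L^2(P\otimes P)}=p_Q$, inequality (7) bounds the terms with $i\neq j$ as required. On the diagonal,

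$$|k^\circ(Z_i,Z_i)|\le\big(|Y_i|\mathbb 1_{Q^*}(X_i)+\mathbb E|Y|\mathbb 1_{Q^*}(X)\big)^2,$$

so these terms contribute at most $4p_Q/n$.

For the second bound, since $s\le2$, it suffices to treat $|\mathcal F\nu_Q(\xi)|^2$ in place of $I_Q(\xi)$. By symmetrization we may replace $\mathcal F\nu_Q(\xi)$ by $2W(\xi)/n$, where

$$W(\xi)=\sum_i\varepsilon_iY_i\mathbb 1_{Q^*}(X_i)e^{-\mathrm i\xi\cdot(X_i-q)}.$$

Condition on the sample and let $V=\sum_iY_i^2\mathbb 1_{Q^*}(X_i)$. The process $W$ is sub-Gaussian with scale $C\sqrt V$, and its increments have scale $C\sigma|\xi-\xi'|\sqrt V$. For $l\in\mathbb Z^d$, let $W_l$ be the supremum of $|W|$ over $(l+[0,1]^d)/\sigma$. Dudley's entropy bound gives $\mathbb P_\varepsilon(W_l^2>CVt)\le2e^{-t}$. Therefore

$$\mathbb P_\varepsilon\Big(\sup_l\frac{W_l^2}{\log(2+|l|)}>CVt\Big)\le2\sum_l(2+|l|)^{-t}.$$

The right side is integrable over $t\ge d+1$, and $\mathbb EV=np_Q$. □

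**Proof of Theorem 1.** Choose a point $c_A$ in each cell. If $(c_A+u)/s\in Q$, then $A^g\subset Q^*$, so $\nu_n(A^g)=\nu_Q(A^g)$. Only cubes with $Q^*\cap B\ne\emptyset$ matter, and for these $|q|\le b+2$. On the same event, every $y\in A$ satisfies

$$|u-(q-y)|\le|c_A+u-sq|+\tau|q|+|y-c_A|\le(b+4)\sigma .$$

Let $\Gamma(x)=\sup\{\gamma(v):|v-x|\le(b+4)\sigma\}$ and $w_{A,Q}=\inf_{y\in A}\Gamma(q-y)$. On the event above, $\gamma(u)\le w_{A,Q}$. Moreover,

$$\sum_Aw_{A,Q}|A|\le\int\Gamma\le C,\qquad\sum_Aw_{A,Q}\,\sigma\operatorname{Per}(A)\le C\rho.\tag{8}$$

The first inequality holds because the cells are disjoint. For the second, group the cells according to the tile $Q'$ containing $c_A$, and use $\sum_{Q'}\sigma^d\sup_{y\in Q'}\Gamma(q-y)\le C$.

Let $\mu_A$ be the probability measure with density $|\mathcal F\mathbb 1_A|^2/((2\pi)^d|A|)$. For fixed $s$, the function $u\mapsto\nu_Q(A^g)=\int\mathbb 1_A(sx-u)\,\nu_Q(dx)$ is a convolution. Plancherel's identity gives

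$$\int\nu_Q(A^g)^2\,du=|A|\int|\mathcal F\nu_Q(s\xi)|^2\,\mu_A(d\xi).$$

Averaging over $s$ and summing, we obtain

$$\mathbb E_g\sum_A\nu_n(A^g)^2\le\sum_Q\sum_Aw_{A,Q}|A|\int I_Q\,d\mu_A.\tag{9}$$

By (8), this is at most $C\sum_Q\sup_\xi I_Q(\xi)$, which does not depend on $\pi$. Lemma 2 now proves (2) with $\log(2+1/\tau)$ in place of $\lambda$.

It remains to prove it with $\log(2+\rho)$, for $\rho<\infty$. We have

$$|A\triangle(A+v)|=|A|\int|e^{\mathrm i\xi\cdot v}-1|^2\mu_A(d\xi).$$

Averaging over $v\sim N(0,t^{-2}I)$ gives $\mu_A(|\xi|>t)\le C\operatorname{Per}(A)/(t|A|)$. Integrating this tail bound,

$$\int\log(2+\sigma|\xi|)\,\mu_A(d\xi)\le C\log\Big(2+\frac{\sigma\operatorname{Per}(A)}{|A|}\Big)\le C\log(2+\rho)+C\frac{\sigma\operatorname{Per}(A)}{\rho|A|}.$$

By (8), the right side of (9) is then at most

$$C\log(2+\rho)\sum_Q\sup_\xi\frac{I_Q(\xi)}{\log(2+\sigma|\xi|)}.$$

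The second part of Lemma 2 concludes the proof. □

**Proof of Theorem 2.** Let $Y$ be bounded. Apply (3) to $Y\mathbb 1_B(X)$. The remaining part of $\nu_n$ has expected total variation at most $2\mathbb E|Y|\mathbb 1_{B^c}(X)$. Letting $n\to\infty$ and then $b\to\infty$ gives

$$\mathbb E\sum_{A\in\pi_n}|\nu_n(A^g)|\to0.\tag{10}$$

By convexity it suffices to treat $M_n=1$.

(i) Let $\Pi_gf$ be the function equal on each moved cell to the mean of $f$ there. With $Y=1$ we have $\|\widehat f_1-\Pi_gf\|_1=\sum_A|\nu_n(A^g)|$. The operator $\Pi_g$ is an $L^1$ contraction, and continuous functions with compact support are dense. Hence $\|\Pi_gf-f\|_1\to0$ uniformly over partitions of diameter at most $h_n$.

(ii) The same approximation argument applies to $r$ in $L^1$ of the law of $X$. If $\widehat r_D$ is the mean response in a moved cell $D$, then

$$\big|\widehat r_DP(X\in D)-\mathbb E\,Y\mathbb 1_D(X)\big|\le\|Y\|_\infty\big|(P_n-P)(X\in D)\big|+|\nu_n(D)|.$$

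Sum over $D$ and use (10) for the responses $1$ and $Y$. □

For the next two proofs, $Y=1$. Write $K=K_\pi$, $T\phi(x)=\int K(x,y)\phi(y)\,dy$ and $\beta=Tf-f$. The kernel $K$ is symmetric and nonnegative, integrates to one in each argument, and vanishes when $|x-x'|>h$. With $K_0(y,y')=\sum_A\mathbb 1_A(y)\mathbb 1_A(y')/|A|$, a change of variable gives

$$K(x+v,x'+v)=\mathbb E_s\,s^d\int K_0(sx-u,sx'-u)\,\gamma(u+sv)\,du.\tag{11}$$

Let $\Delta(y,z)=f(y+z)-f(y)-\nabla f(y)\cdot z$, where $\nabla f$ is replaced by zero if $\alpha\le1$. By the symmetry of $K$,

$$\beta(y)=\int K(y,y+z)\Delta(y,z)\,dz+\frac12\int\big(\nabla f(y)\cdot z\big)\big[K(y,y+z)-K(y-z,y)\big]dz.\tag{12}$$

Both integrals are over $|z|\le h$.

**Proof of Theorem 3.** For $|z|\le h\le\sigma$ we have $|\gamma(u)-\gamma(u-sz)|\le(h/\sigma)\Gamma_1(u)$, for a function $\Gamma_1$ with $\int\Gamma_1\le C$. Also $\int s^dK_0(sy-u,s(y+z)-u)\,dz=1$. By (11), the bracket in (12) therefore has $L^1(dz)$ norm at most $Ch/\sigma$. Thus $|\beta|\le C(h^\alpha+h^2/\sigma)$.

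Now write

$$\widehat f_M-f=\frac1M\sum_m\big(\widehat f_{\pi^{g_m}}-\Pi_{g_m}f\big)+\frac1M\sum_m\big(\Pi_{g_m}f-Tf\big)+\beta .$$

All three terms vanish outside $[-b-1,b+1]^d$. The first is bounded by (3). Given the sample, the second is at each point an average of $M$ independent centered variables bounded by $Ch^{\min(\alpha,1)}$. □

**Proof of Theorem 4.** (i) By Dirichlet's theorem on simultaneous approximation, there is an integer $k\ge\max(n,1/h_n)$ such that $\operatorname{dist}(kX_{i,1},\mathbb Z)\le1/m_n$ for all $i$. Here $X_{i,1}$ is the first coordinate of $X_i$. Take the smallest such $k$.

Divide each cube of a grid of side $h_n$ into $m_n$ cells, according to which interval $[j/m_n,(j+1)/m_n)$ contains $kx_1$ modulo one. Fix $m\ge4$. Once $m_n\ge m$, every shifted cell that contains an observation lies in

$$D_k=\{x:\ \operatorname{dist}(kx_1,\mathbb Z)\le2/m\}.$$

So $\widehat f_M$ is a density supported in $D_k$, and $\|\widehat f_M-f\|_1\ge2-2\int_{D_k}f$. By the Riemann–Lebesgue lemma for periodic functions, $\int_{D_k}f\to4/m$ as $k\to\infty$. Since $k\ge n$ and $m$ is arbitrary, (i) follows.

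(ii) The first inequality follows by integrating $\widehat f_1-f$ over each cell. We prove the second in three steps.

*1. The candidate cells.* Let $J_0=\lfloor c_1\min(\rho,1/\tau)\rfloor$, where $c_1\le1/(8\pi)$ is small in terms of $d$. Take $\sigma_0=c_1/2$ and $\rho_0=2/c_1$, so that $J_0\ge2$. Fix an integer $2\le J\le J_0$. For $j\in\{2,4,\dots,2J\}$, let $\omega_j(y)$ equal $1$ or $-1$ on $[0,1)^d$ according to whether $\sin(2\pi jy_1)>0$ or not, and zero elsewhere.

Use the grid of cubes $q+\sigma[0,1)^d$, $q\in\sigma\mathbb Z^d$. Split each cube contained in $[0,1]^d$ into the two cells $A_\pm$ on which $\omega_j((x-q)/\sigma)=\pm1$. The index $j$ will depend on the cube and on the sample. For any such choice, $\rho_\sigma(\pi)\le CJ\le\rho$.

*2. Reduction to an empirical process.* Fix one such cube and write $x=q+\sigma z$. Then $sx-u=q+\sigma(sz-v)$, where $v=(u-(s-1)q)/\sigma$. Given $s$, the vector $v$ is Gaussian with identity covariance and a mean of norm at most one. Its density is thus at least $c$ on $[-1,1]^d$. Consequently,

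$$\mathbb E_g\big(|\nu_n(A_+^g)|+|\nu_n(A_-^g)|\big)\ge c\,|(P_n-P)\phi_j|,\qquad\phi_j(x)=\mathbb E_s\int_{[-1,1]^d}\omega_j(sz-v)\cos(2\pi jv_1)\,dv.\tag{13}$$

The rule chooses the $j$ that maximizes $|(P_n-P)\phi_j|$.

We have $|\phi_j|\le1$. If $z\in[0,1/2]^d$, then $sz-v$ covers all of $[0,1)^d$, and direct integration gives

$$\phi_j(x)=\frac2\pi\,\mathbb E_s\sin(2\pi jsz_1).$$

This expectation differs from $\sin(2\pi jz_1)$ by at most $\pi j\tau\le1/4$. For even $j$ these sines are centered and orthogonal under the uniform law on $[0,1/2]^d$, with squared norm $1/2$.

Put $\bar\phi_j=\phi_j-P\phi_j$. For $j\ne j'$, the function $\bar\phi_j-\bar\phi_{j'}$ therefore has $L^2$ norm at least $1/\pi$ under that law, and it is bounded by $4$. Since $1/\pi>1/4$, there is $c_2>0$ with

$$P\big(|\bar\phi_j-\bar\phi_{j'}|\ge1/4\big)\ge c_2\sigma^d.\tag{14}$$

*3. Minoration.* We use the Sudakov inequality for Bernoulli processes (Talagrand, 2021, Section 6.4). If $J$ vectors $t_j\in\mathbb R^n$ have entries bounded by $2$ and mutual Euclidean distances at least $a$, then

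$$\mathbb E\max_j\sum_i\varepsilon_it_{j,i}\ge c\min\big(a\sqrt{\log J},a^2\big).$$

Apply it conditionally to $t_{j,i}=\bar\phi_j(X_i)$, and put $N=n\sigma^d$.

If $e^{c_2N/32}\ge2$, take $J=\min(J_0,\lfloor e^{c_2N/32}\rfloor)$, so that $\log J\ge c\min(\lambda,N)$. By Chernoff's bound, every event in (14) contains at least $c_2N/2$ observations, except with probability at most $J^2e^{-c_2N/8}\le1/4$. We may then take $a=c\sqrt N$.

Otherwise $N$ is bounded, and we take $J=2$. With probability at least $cN$ the event in (14) contains an observation, and we may take $a=1/4$.

In both cases, desymmetrization gives

$$n\,\mathbb E\max_j|(P_n-P)\phi_j|\ge\frac12\,\mathbb E\max_j\Big|\sum_i\varepsilon_i\bar\phi_j(X_i)\Big|\ge c\min\big(N,\sqrt{N\lambda}\big).$$

Summing (13) over at least $c\sigma^{-d}$ cubes proves (ii). □

For Theorem 5 we need one more notion. A family of functions indexed by $\pi\in\mathcal P_h$ has *mass* $m$ if each member is a mixture $\int a\,\mu_\pi(da)$, where $\mu_\pi$ is a signed measure of total variation at most $Cm$ on a single class of complexity at most $C$. The class may depend on $h$ and $f$, but not on $\pi$ or the sample. By linearity, (6) and (7) hold for such a family with an extra factor $Cm$. Masses multiply under products. Integrating over a variable $|z|\le h$ multiplies the mass by $h^d$.

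Put $B'=[-b-2,b+2]^d$ and, for $1\le j\le d$,

$$K_j(x,x')=\mathbb E_s\,s^{d+1}\int K_0(sx-u,sx'-u)\,\partial_j\gamma(u)\,du .$$

**Lemma 3.** *On $B'\times B'$, the families $K,K_1,\dots,K_d$ have mass $h^{-d}$.*

**Proof.** Let $(w,p)$ be $(\gamma,d)$ or $(\partial_j\gamma,d+1)$. The definition of $L(\pi)$ gives

$$\sum_A(1+|c_A|)^{-d-1}\le CL(\pi)\le Ch^{-d}.\tag{15}$$

Suppose first that $\tau>0$. If $x\in B'$ and $sx-u\in A$, then $|u+c_A|\le2b+5$. Fix a smooth compactly supported $\chi$ equal to one on $[-2b-5,2b+5]^d$. In the term of the kernel that comes from $A$, we may replace $w$ by $w_A=w\,\chi(\cdot+c_A)$. All derivatives of $w$ decay rapidly, so $\|\mathcal Fw_A\|_1\le C(1+|c_A|)^{-d-1}$.

The function

$$G_A(y,y')=\frac1{|A|}\int\mathbb 1_A(y-u)\mathbb 1_A(y'-u)\,w_A(u)\,du$$

is continuous with compact support, and

$$\mathcal FG_A(\xi,\eta)=|A|^{-1}\,\mathcal F\mathbb 1_A(\xi)\,\mathcal F\mathbb 1_A(\eta)\,\mathcal Fw_A(\xi+\eta).$$

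By the Cauchy–Schwarz inequality and Plancherel's identity, $\|\mathcal FG_A\|_1\le(2\pi)^d\|\mathcal Fw_A\|_1$. Fourier inversion therefore holds at every point, and the term coming from $A$ is

$$\mathbb E_s\,s^pG_A(sx,sx')=(2\pi)^{-2d}\iint\mathcal FG_A(\xi,\eta)\,\psi_p(\xi\cdot x+\eta\cdot x')\,d\xi\,d\eta,\qquad\psi_p(t)=\mathbb E\,s^pe^{\mathrm ist}.$$

The function $\psi_p$ is bounded, Lipschitz and $O(1/|t|)$. After normalization, Lemma 1 applies to its real and imaginary parts. Summing over $A$ with (15) proves the claim.

Now suppose that $\tau=0$ and the cells are boxes. The term coming from $A$ is

$$\frac1{|A|}\int_Aw(x-y)\,\mathbb 1_{A-y}(x'-x)\,dy .$$

Indicators of boxes form a VC class. Uniformly over $x\in B'$, the function $(1+|y|)^{d+1}w(x-y)$ is bounded, Lipschitz in $y$ and $O(1/|y|)$. As $y$ varies, these functions of $x$ thus have polynomial covering numbers in the supremum norm. Their products with the indicators have bounded complexity after normalization, and (15) again bounds the total variation. □

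**Proof of Theorem 5.** Given the sample, the $M$ histograms are i.i.d. Hence $R_M=R_1/M+(1-1/M)R_\infty$, where $R_\infty=\|\mathbb E_g\widehat f_1-f\|_2^2$. Put $K^{(2)}(x,x')=\int K(x,y)K(x',y)\,dy$. Since $\Pi_g$ is an orthogonal projection,

$$R_1=\mathbb E_g\|\Pi_gf-f\|_2^2+\iint K\,d\nu_n\,d\nu_n,$$

$$R_\infty=\|\beta\|_2^2+2\int T\beta\,d\nu_n+\iint K^{(2)}d\nu_n\,d\nu_n .$$

For fixed $\pi$, the first term of each line is deterministic. We bound the fluctuations of the others.

*1. Quadratic terms.* On $B\times B$,

$$K^{(2)}(x,x')=\int_{|z|\le h}K(x,x+z)K(x',x+z)\,dz$$

has mass $h^{-d}$ by Lemma 3, as does $K$. Both are unchanged when multiplied by $F=\mathbb 1\{|x-x'|\le2h\}$. Since $f$ is bounded, $\|F\|_{L^2(P\otimes P)}\le Ch^{d/2}$.

For $k=K$ or $K^{(2)}$, the off-diagonal part of (5) is centered, and (7) gives

$$\mathbb E\sup_\pi\frac1{n^2}\Big|\sum_{i\ne j}k^\circ(X_i,X_j)\Big|\le\frac{Ch^{d/2}}{nh^d}.\tag{16}$$

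The family $x\mapsto k^\circ(x,x)$ also has mass $h^{-d}$. By (6), the expected supremum of the centered diagonal part is at most $Ch^{-d}n^{-3/2}$. This is at most $C\epsilon_n$, because $n^{-1/2}\le h^{d/2}$.

*2. Linear term.* By (11),

$$K(y,y+z)-K(y-z,y)=\sum_jz_j\int_0^1K_j(y-tz,\,y+z-tz)\,dt .$$

The interchange of integrals is justified by (15) and the Gaussian decay. Insert this identity in (12). Since $|\Delta|\le Ch^\alpha$ and $h^2\le h^\alpha$, Lemma 3 shows that $\beta$ has mass $h^\alpha$ on $[-b-1,b+1]^d$. Then $T\beta(x)=\int_{|z|\le h}K(x,x+z)\beta(x+z)\,dz$ has mass $h^\alpha$ on $B$. By (6),

$$\mathbb E\sup_\pi\Big(\Big|\int\beta\,d\nu_n\Big|+\Big|\int T\beta\,d\nu_n\Big|\Big)\le\frac{Ch^\alpha}{\sqrt n}=Ch^{d/2}\frac{h^\alpha}{\sqrt{nh^d}}\le C\epsilon_n.\tag{17}$$

This proves the first assertion.

For the second, $K(x,\cdot)$ is a density supported in a cube of volume $(2h)^d$, and $T$ is an $L^2$ contraction. Hence

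$$\overline R_M\ge\overline R_\infty\ge\frac1n\Big(\mathbb E\int K(X,y)^2dy-\|Tf\|_2^2\Big)\ge\frac{(2h)^{-d}-\|f\|_2^2}{n}.$$

If $h=O(n^{-1/(2\alpha+d)})$, this is at least $c\,\epsilon_nh^{-d/2}$ for large $n$. □

**Proof of Corollary 1.** We have $R_M=\mathbb E_g\|\widehat f_M\|_2^2-2P_n(Tf)+\|f\|_2^2$. Expressing $K$ through $K^\circ$ gives

$$CV_M-R_M=-\frac2{n(n-1)}\sum_{i\ne j}K^\circ(X_i,X_j)-2\int\beta\,d\nu_n-2\int f\,d\nu_n-\|f\|_2^2 .$$

The last two terms do not depend on $\pi$. The first two are uniformly controlled by (16) and (17). Compare $\widehat\pi$ with any fixed $\pi$, take expectations, and use $1/n\le\epsilon_n$. □

**Proof of Theorem 6.** (i) Let $\mathcal A$ be the linear span of $H$ in the space of matrices. We first show that $H$ lies in no affine hyperplane of $\mathcal A$.

Otherwise, since $H$ spans $\mathcal A$, some linear form $\ell$ equals one on $H$. Left multiplication by $H$ then acts trivially on $\mathcal A/\ker\ell$. Taking columns, $\mathcal A$ is a subrepresentation of $(\mathbb R^d)^d$. By the Jordan–Hölder theorem, $\mathbb R^d$ has invariant subspaces $V'\subset V$ such that $V/V'$ is one-dimensional with trivial action. Any $z\in V\setminus V'$ and $\xi\perp V'$ with $\xi\cdot z=1$ satisfy (4), a contradiction.

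A smooth compactly supported measure on a connected real-analytic submanifold that lies in no affine hyperplane has Fourier transform $O(|t|^{-p})$ for some $p>0$ (Stein, 1993, Chapter VIII, Section 3.2). So Lemma 1 applies to $\Psi(t)=\mathbb E\cos\langle t,S\rangle$, $t\in\mathcal A$.

Let $\Theta_\xi z$ be the orthogonal projection of $\xi z^{\top}$ on $\mathcal A$. Then $I(\xi)=\mathbb E_S|\mathcal F\nu_n(S^{\top}\xi)|^2$ equals (5) for the kernel $yy'\Psi(\Theta_\xi(x-x'))$. As in Lemma 2, we obtain

$$\mathbb E\sup_\xi I(\xi)\le C\,\mathbb EY^2/n.$$

Tile the space of shifts by unit cubes $D$. For $u\in D$ and $x\in B$, the point $Sx-u$ lies in a set $W_D$ of volume at most $C$. For these $u$ we may therefore replace $A$ by $A\cap W_D$. Plancherel's identity gives

$$\mathbb E_g\sum_A\nu_n(A^g)^2\le\sum_D\Big(\sup_D\gamma\Big)\sum_A|A\cap W_D|\,\sup_\xi I(\xi)\le C\sup_\xi I(\xi).$$

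(ii) Rescale the pair in (4) so that $|z|=1$. Let $X=tz$, with $t$ uniform on $[0,1]$. For a positive integer $k$, use the cell $A=\{y:\sin(2\pi k\,\xi\cdot y)>0\}$ and its complement. Since $\xi\cdot(SX-u)=t-\xi\cdot u$, both moved cells have probability $1/2$.

By Dirichlet's theorem, we can let $k\to\infty$ along a sequence for which $\max_i\operatorname{dist}(kt_i,\mathbb Z)\to0$. Along it, $k\,\xi\cdot u$ modulo one converges in law to the uniform distribution. So, with probability over the motion tending to one, all observations fall in the same moved cell. On that event the sum of the two squared errors is $1/2$. □
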